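# THE EXACT RATE OF INERTIAL HALF-SPACE METHODS FOR SPLIT FEASIBILITY PROBLEMS WITH NEARLY ELLIPSOIDAL RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia can accelerate half-space methods for a class of nonsmooth split feasibility problems. The solution is assumed unique, and the convex residual is assumed to lie within a factor $D>1$ of an unknown ellipsoidal norm of the error, with axis ratio at most $\kappa$. The classical complexity bound is $O(D^2\kappa^2\log(1/\varepsilon))$. We identify the optimal dimension-free linear rate exactly, through a conformal map. A multi-step inertial scheme tuned to $D$ and to bounds on the axes attains this rate, and no deterministic or randomized method based on values and subgradients improves it. For fixed $D$ and small $\varepsilon$, the complexity is $\Theta(\kappa^{\nu}\log(1/\varepsilon))$, where $\nu=\pi/(\pi-\arccos(1/D))<2$. A self-adaptive version that requires only $D$ attains exponents arbitrarily close to $\nu$. Two sparse recovery problems are treated as applications.

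**MSC:** 90C25; 65K10; 90C60; 30C35

**Keywords:** split feasibility problem; inertial method; relaxed CQ algorithm; oracle complexity; compressed sensing

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

We take $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are continuous convex functions.

Byrne's CQ algorithm [2] projects onto both sets. In 2004, Yang [3] replaced them by the half-spaces

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\},$$

where $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$. This gives the relaxed CQ algorithm

$$x_{n+1}=P_{C_n}\big(x_n-\tau_nA^*(I-P_{Q_n})Ax_n\big). \tag{1.2}$$

In 2012, López et al. [4] chose $\tau_n$ without using $\|A\|$. In 2020, Kesornprom and Cholamjiak [5] combined such steps with the inertial term

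$$w_n=x_n+\theta_n(x_n-x_{n-1}). \tag{1.3}$$

They proved weak and strong convergence theorems and observed smaller iteration counts in compressed sensing. Their theorems contain no rate. This leaves the question of how much inertia can gain when only half-spaces are available.

Two extreme cases are classical. For linear equations with condition number $\kappa$, inertia reduces the number of steps per digit from order $\kappa^2$ to order $\kappa$ [6]. For a nonsmooth convex residual with a linear error bound, subgradient steps have a complexity quadratic in the condition number [7, 8], and in general this cannot be improved [9].

For CQ algorithms, linear convergence under error bounds is proved in [10]. He et al. [11] show that the self-adaptive step without inertia, with a fixed relaxation factor, can need order $\kappa^2$ steps per digit even for linear equations. The recent accelerated methods of Deng, Lan and Lin [12] and of Diakonikolas and Guzmán [13] gain from Hölder smoothness or from small local variation of subgradients.

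In this work we assume no smoothness and use only the shape of the residual

$$f(x)=\big(c(x)_+^2+q(Ax)_+^2\big)^{1/2}. \tag{1.4}$$

Suppose that there is a positive self-adjoint operator $B$, unknown to the algorithm, such that

$$\frac1D\|B(x-x^*)\|\le f(x)\le\|B(x-x^*)\|\quad(x\in H_1),\qquad aI\preceq B^2\preceq bI. \tag{1.5}$$

The number $D$ measures how far the level sets are from ellipsoids, and it is unchanged by invertible linear changes of variable. The number $\kappa=\sqrt{b/a}$ measures their elongation. The subgradient bound for this class is $O(D^2\kappa^2)$ steps per digit.

We find the exact optimal linear rate $\rho$ for this class in unrestricted dimension (Theorems 3.2 and 4.2). It satisfies

$$\frac13D^2\kappa^{\nu}\le\frac{1+\rho}{1-\rho}\le8D^2\kappa^{\nu},\qquad \nu=\nu(D)=\frac{\pi}{\pi-\arccos(1/D)}. \tag{1.6}$$

Thus every finite $D$ permits a gain of a power of $\kappa$, and every $D>1$ rules out the full gain available for linear equations. For example, $\nu(\sqrt2)=4/3$ and $\nu(2)=3/2$. The optimal scheme replaces the last step in (1.3) by a weighted sum of all earlier steps. We also find the optimal exponent when $a=0$ (Corollary 4.3), and give a scheme that needs neither $a$ nor $b$ (Theorem 5.2).

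Several ingredients come from earlier work. Comparing level sets with ellipsoids is standard in variable metric methods [14], and Nesterov [15] uses such a comparison when the ellipsoid is known. Conformal maps give optimal iterations for linear problems with complex spectrum [16, 17] and optimal margins in robust control [18]. Our upper bound is a small-gain argument, related to [19] and to the analysis of inexact Chebyshev iteration in [20]. The lower bound combines the angle criterion of Helson and Szegő [21], a chain construction as in [22], and a device similar to the wall function of [23]. To our knowledge, both the exponent $\nu$ for nonsmooth convex problems and the matching convex examples are new.

## 2. PRELIMINARIES

Throughout, $D>1$ and $0<a\le b$, except where $a=0$ is explicitly allowed. We put

$$\phi=\arccos(1/D),\qquad s=\sin\phi=\sqrt{1-D^{-2}}.$$

**Definition 2.1.** The class $\mathcal F(D,a,b)$ consists of the continuous convex functions $f$ that satisfy (1.5) for some $x^*$ and $B$.

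Every such function is the residual of an SFP, obtained by taking $c=f$ and $q\equiv-1$. Conversely, the half-spaces $C_n$ and $Q_n$ supply a subgradient of (1.4). Put

$$h_n=c(x_n)_+\xi_n+q(Ax_n)_+A^*\zeta_n=\|\xi_n\|^2(I-P_{C_n})x_n+\|\zeta_n\|^2A^*(I-P_{Q_n})Ax_n .$$

The Cauchy–Schwarz inequality gives $f(x)f(x_n)\ge f(x_n)^2+\langle h_n,x-x_n\rangle$. Hence $h_n=f(x_n)g_n$ for some $g_n\in\partial f(x_n)$.

We study iterations of the form

$$w_n=x_n+\sum_{k=1}^n\theta_k(x_{n+1-k}-x_{n-k}),\qquad x_{n+1}=w_n-\tau f(x_n)g_n, \tag{2.1}$$

where $g_n\in\partial f(x_n)$ is arbitrary. As in [5], the half-spaces are generated at $x_n$. Each step uses one product with $A$ and one with $A^*$.

**Lemma 2.2.** *Let $f\ge0$ be convex with $f(x^*)=0$, and let $B$ be positive, self-adjoint and invertible. Let $g\in\partial f(x)$ and $u=B(x-x^*)$.*

*(i) If $f\le\|B(\cdot-x^*)\|$ everywhere, then $\|B^{-1}g\|\le1$.*

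*(ii) If $\|B^{-1}g\|\le1$ and $f(x)\ge\|u\|\cos\vartheta$ with $0\le\vartheta<\pi/2$, then $f(x)\le\|u\|$ and*

$$f(x)g=B(u+v),\qquad\|v\|\le\|u\|\sin\vartheta .$$

*Proof.* For $t>0$ and $d\in H_1$ we have $f(x)+t\langle g,d\rangle\le\|u\|+t\|Bd\|$. Letting $t\to\infty$ proves (i).

For (ii), convexity gives $f(x)\le\langle g,x-x^*\rangle=\langle B^{-1}g,u\rangle\le\|u\|$. Therefore $v=f(x)B^{-1}g-u$ satisfies

$$\|v\|^2\le f(x)^2-2f(x)^2+\|u\|^2\le\|u\|^2\sin^2\vartheta.\qquad∎$$

We write $\hat y(z)=\sum_{k\ge0}y_kz^k$ and $\Theta(z)=\sum_{k\ge1}\theta_kz^k$, and we complexify $H_1$ when necessary.

**Lemma 2.3.** *In (2.1), let $u_k=B(x_k-x^*)$ and $f(x_k)g_k=B(u_k+v_k)$. Put*

$$\chi(z)=-\frac{(1-z)(1-\Theta(z))}{\tau z},\qquad T(z)=B^2\big(B^2-\chi(z)I\big)^{-1}.$$

*Then $T(0)=0$ and, as formal power series,*

$$\hat u=(I-T)\frac{u_0}{1-z}-T\hat v. \tag{2.2}$$

*In particular, $u_0,\dots,u_n$ depend only on $u_0$ and $v_0,\dots,v_{n-1}$.*

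*Proof.* The steps $d_k=x_{k+1}-x_k$ satisfy

$$(1-\Theta)\hat d=-\tau B(\hat u+\hat v),\qquad(1-z)\hat u=u_0+zB\hat d.$$

Thus $\hat u=u_0/(1-z)+\chi^{-1}B^2(\hat u+\hat v)$. Solving for $\hat u$ gives (2.2). ∎

The rate will be determined by the set

$$\Omega=\{\lambda\in\mathbb C:\ |\lambda-\mu|\le s\mu\text{ for some }\mu\in[a,b]\}.$$

This is the convex hull of two discs. It lies in the sector $|\arg\lambda|\le\phi$ and does not contain $0$.

Let $\psi$ be the conformal map from the unit disc onto $(\mathbb C\cup\{\infty\})\setminus\Omega$, normalized by

$$\psi(0)=\infty,\qquad\psi(\rho)=0,\qquad0<\rho<1. \tag{2.3}$$

This defines $\rho=\rho(D,\kappa)$. The map $\psi$ extends continuously to the unit circle. By symmetry and uniqueness it has real Laurent coefficients, so it maps $(0,\rho]$ onto $(-\infty,0]$.

**Lemma 2.4.** *We have*

$$\frac13D^2\kappa^\nu\le(D\kappa)^\nu\le\frac{1+\rho}{1-\rho}\le8D^2\kappa^\nu .$$

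*Proof.* The hyperbolic distance from $0$ to $\infty$ in the complement of $\Omega$ is $\ell=\log\frac{1+\rho}{1-\rho}$. Hyperbolic distances decrease when the domain grows. In the sector $|\arg w|<\beta$, the distance between positive numbers $w_1<w_2$ is $\frac{\pi}{2\beta}\log(w_2/w_1)$.

The complement of $\Omega$ contains the three domains

$$\{\operatorname{Re}\lambda<a(1-s)\},\qquad\{|\arg(-\lambda)|<\pi-\phi\},\qquad\Big\{\operatorname{Re}\frac1\lambda<\frac1{b(1+s)}\Big\}.$$

Use them to pass from $0$ to $-a$, then to $-b$, and then to $\infty$. The triangle inequality gives

$$e^\ell\le\frac{2-s}{1-s}\cdot\kappa^\nu\cdot(2+s)\le8D^2\kappa^\nu .$$

For the lower bound, put $p=a(1-s)$ and consider the closed lens

$$\Lambda=\Big\{\lambda:\Big|\arg\frac{\lambda-p}{b-\lambda}\Big|\le\phi\Big\}\cup\{p,b\}.$$

It lies in the sector $|\arg(\lambda-p)|\le\phi$ and in the disc with diameter $[p,b]$. Its points therefore satisfy $|\arg\lambda|\le\phi$ and $\operatorname{Re}(1/\lambda)\ge1/b$. Three cases show that $\Lambda\subset\Omega$.

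- If $\operatorname{Re}(1/\lambda)\le1/a$, take $\mu=1/\operatorname{Re}(1/\lambda)\in[a,b]$. Then $|\lambda-\mu|=\mu|\sin\arg\lambda|\le s\mu$.
- If $\operatorname{Re}(1/\lambda)>1/a$ and $\operatorname{Re}\lambda\ge a\cos^2\phi$, then $|\lambda-a|^2<a^2-a\operatorname{Re}\lambda\le s^2a^2$.
- If $\operatorname{Re}\lambda<a\cos^2\phi$, then $\lambda$ lies in the triangle with vertices $p$ and $a e^{\pm i\phi}\cos\phi$. These vertices lie on the circle $|\lambda-a|=sa$.

The map $w=(\lambda-p)/(\lambda-b)$ sends the complement of $\Lambda$ onto the sector $|\arg w|<\pi-\phi$. It sends $0$ to $p/b$ and $\infty$ to $1$. Hence

$$e^\ell\ge(b/p)^{\nu/2}\ge(D\kappa)^\nu.$$

Finally, $2-\nu=2\arcsin(1/D)/(\pi-\phi)\le2/D$ and $D^{2/D}<3$, so $D^\nu\ge D^2/3$. ∎

## 3. LINEAR CONVERGENCE THEOREM

We now read the inertial weights from the conformal map. The function $-z\psi(\rho z)/(1-z)$ is analytic for $|z|<1/\rho$, has real coefficients, and is positive at $0$.

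**Algorithm 3.1.** Given $D,a,b$, define $\tau>0$ and $\theta_1,\theta_2,\dots$ by

$$\frac1\tau\Big(1-\sum_{k\ge1}\theta_kz^k\Big)=-\frac{z\,\psi(\rho z)}{1-z}. \tag{3.1}$$

Starting from any $x_0\in H_1$, apply (2.1).

For $\kappa=1$ we have $\psi(z)=a(1-s/z)$ and $\rho=s$. In that case all the weights vanish, and the algorithm is a subgradient method.

**Theorem 3.2.** *Let $f\in\mathcal F(D,a,b)$. For every choice of subgradients, Algorithm 3.1 satisfies*

$$\|B(x_n-x^*)\|\le K\rho^n\|B(x_0-x^*)\|,\qquad K=\frac{\rho}{\sqrt{(D^2-1)(1-\rho^2)}}\le\frac{3\kappa}{s}. \tag{3.2}$$

*For a given $n$, the lower bound on $f$ in (1.5) is needed only at $x_0,\dots,x_{n-1}$. Moreover, $\|x_n-x^*\|\le\varepsilon\|x_0-x^*\|$ whenever*

$$n\ge4D^2\kappa^\nu\log\frac{3\kappa^2}{s\varepsilon}. \tag{3.3}$$

*Proof.* By Lemma 2.2, the hypotheses of Lemma 2.3 hold with $\|v_k\|\le s\|u_k\|$ for $k<n$. By (3.1), $\chi(z)=\psi(\rho z)$.

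Since $\psi$ omits $\Omega$, we have $|\mu-\chi(z)|\ge s\mu$ for $\mu\in[a,b]$ and $|z|\le1/\rho$. By the spectral theorem, $T$ is analytic in $|z|<1/\rho$ and continuous on the closed disc, with

$$\|T(z)\|\le1/s,\qquad T(1)=I. \tag{3.4}$$

Let $\|\cdot\|_\rho$ be the normalized $L^2$ norm on the circle $|z|=1/\rho$, so that $\|\sum y_kz^k\|_\rho^2=\sum\rho^{-2k}\|y_k\|^2$. Define

$$V=\sum_{k<n}v_kz^k,\qquad Z=\frac{u_0}{z-1},\qquad Y=(T-I)Z-TV.$$

Since $T(1)=I$, the function $Y$ is analytic in $|z|<1/\rho$. By Lemma 2.3, its first $n+1$ coefficients are $u_0,\dots,u_n$.

On the circle we have $Z=\sum_{k\ge1}u_0z^{-k}$, so $Z$ is orthogonal to both $Y$ and $V$. The identity $Y+Z=T(Z-V)$ and (3.4) therefore give

$$\|Y\|_\rho^2+\|Z\|_\rho^2\le s^{-2}\big(\|Z\|_\rho^2+\|V\|_\rho^2\big).$$

It follows that

$$\sum_{k\le n}\rho^{-2k}\|u_k\|^2\le(s^{-2}-1)\frac{\rho^2\|u_0\|^2}{1-\rho^2}+\sum_{k<n}\rho^{-2k}\|u_k\|^2 .$$

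Cancel the common terms and use $s^{-2}-1=1/(D^2-1)$. This proves $\|u_n\|\le K\rho^n\|u_0\|$.

Lemma 2.4 gives $K^2\le8\kappa^\nu/s^2$ and

$$\log\frac1\rho\ge2\,\frac{1-\rho}{1+\rho}\ge\frac1{4D^2\kappa^\nu}.$$

Passing from $\|B\cdot\|$ to $\|\cdot\|$ costs a factor of at most $\kappa$, which yields (3.3). ∎

## 4. OPTIMALITY THEOREM

The same conformal map also produces the hardest problems. We first construct a chain of seminorms, with coordinates numbered from $0$.

**Lemma 4.1.** *Let $0<r<\rho$ and $n\ge1$. There exist $D_0\in(1,D)$, a positive symmetric matrix $B_0$ with $aI\preceq B_0^2\preceq bI$, a unit vector $p^*\in\mathbb R^{n+1}$ with $p^*_n=r^n$, and seminorms $N_0,\dots,N_n$ on $\mathbb R^{n+1}$ such that:*

*(i) $N_t(e)$ depends only on the coordinates $e_0,\dots,e_t$;*

*(ii) $N_t(e)\le\|B_0e\|$ for all $t$, and $N_n(e)=\|B_0e\|/D_0$;*

*(iii) if $p_j=0$ for all $j\ge k$, then $N_t(p-p^*)=N_n(p-p^*)$ for all $t\ge k$.*

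*Proof.* Since $\psi(r)<0$, there is $\epsilon\in(0,1)$ such that $\psi_0=(1-\epsilon)\psi+\epsilon a$ vanishes at $r$. Put

$$s_0=s(1-\epsilon a/b),\qquad D_0=(1-s_0^2)^{-1/2}\in(1,D).$$

For $|z|=1$, let $\mu(z)\in[a,b]$ minimize $|\psi(z)/\mu-1|$. The minimum is at most $s$, and $\mu$ is continuous. The weight $\mu_0=(1-\epsilon)\mu+\epsilon a$ takes values in $[a,b]$ and satisfies

$$|\psi_0-\mu_0|\le s(\mu_0-\epsilon a)\le s_0\mu_0. \tag{4.1}$$

Integrals below are over the unit circle with normalized measure. Let $E$ be the real space of functions $P(z)/(1-rz)$, where $P$ is a real polynomial of degree at most $n$. In the $L^2$ inner product it has the orthonormal basis

$$1,\ z,\ \dots,\ z^{n-1},\ \frac{\sqrt{1-r^2}\,z^n}{1-rz}.$$

We use this basis to identify $E$ with $\mathbb R^{n+1}$. Define

$$\|B_0e\|^2=\int|e|^2\mu_0,\qquad p^*(z)=\frac{\sqrt{1-r^2}}{1-rz}.$$

For $t\le n$, let $\Pi_te$ keep the Taylor coefficients of $e$ up to degree $t$ and continue them geometrically with ratio $r$. Then $\Pi_te=P_t(z)/(1-rz)$ with $\deg P_t\le t$. Also $\Pi_n=I$ and $\Pi_tp^*=p^*$. Set

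$$N_t(e)=\|B_0\Pi_te\|/D_0 .$$

Property (i) is immediate. Property (iii) holds because $\Pi_tp=p$ for $t\ge k$.

To prove (ii), write $e'=\Pi_te$ and $e''=e-e'$. The function $e''$ vanishes to order at least $t+1$ at $0$. On the circle,

$$e''\,\overline{e'}\,\psi_0=e''(z)P_t(1/z)\cdot\frac{z\psi_0(z)}{z-r}.$$

The right side is analytic in the disc, continuous on its closure, and zero at $0$. Its integral therefore vanishes. By (4.1),

$$\Big|\int e''\,\overline{e'}\,\mu_0\Big|=\Big|\int e''\,\overline{e'}\,(\mu_0-\psi_0)\Big|\le s_0\|B_0e'\|\,\|B_0e''\|.$$

Consequently,

$$\|B_0e\|^2\ge\|B_0e'\|^2+\|B_0e''\|^2-2s_0\|B_0e'\|\,\|B_0e''\|\ge(1-s_0^2)\|B_0e'\|^2=N_t(e)^2.\qquad∎$$

An *$n$-call method* chooses points $y_0,\dots,y_{n-1}$ in succession. At each point it receives the value of $f$ and one subgradient, selected by the oracle. It then outputs $y_n$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. We take the starting point to be $0$.

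**Theorem 4.2.** *Let $n\ge1$ and $\delta\in(0,1)$. If $d$ is sufficiently large in terms of $n,\delta,D,\kappa$, then for every $n$-call method on $\mathbb R^d$ there exist $f\in\mathcal F(D,a,b)$ with $\|x^*\|=1$ and an oracle for $f$ such that, with probability at least $1-\delta$,*

$$\|y_n-x^*\|\ge(1-\delta)\rho^n. \tag{4.2}$$

*Proof.* By scaling, assume $b=1$. Choose $r<\rho$ with $r^n>(1-\delta)\rho^n$ and apply Lemma 4.1. Fix numbers

$$1>c_0>c_1>\dots>c_n>D_0/D.$$

Let $\eta>0$ be small and put $\eta'=\eta\sqrt{n+1}$. The smallness conditions on $\eta$ and the constants in $O(\eta)$ will not depend on $d$.

*Step 1: the function.* Let $U$ be a uniformly random $d\times(n+1)$ matrix with orthonormal columns $U_0,\dots,U_n$. Put $x^*=Up^*$, $e=x-x^*$ and $x^\perp=(I-UU^{\mathsf T})x$. Note that $e^\perp=x^\perp$. Define $B$ by

$$\|Be\|^2=\|B_0U^{\mathsf T}e\|^2+\|e^\perp\|^2.$$

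Then $aI\preceq B^2\preceq I$. Define the convex functions

$$W(x)=\max\{\langle v,x\rangle:\ \|v\|\le1,\ |\langle v,U_j\rangle|\le\eta\text{ for all }j\}, \tag{4.3}$$

$$F_t(x)=\big(N_t(U^{\mathsf T}x-p^*)^2+(W(x)-\eta')_+^2\big)^{1/2},$$

$$f(x)=\max\Big\{\frac1D\|Be\|,\ \max_{t\le n}c_tF_t(x)\Big\}.$$

We have $\|x^\perp\|\le W(x)\le\|x^\perp\|+\eta'\|x\|$. Hence

$$\|e^\perp\|-\eta'\le(W(x)-\eta')_+\le\|e^\perp\|+\eta'\|e\|. \tag{4.4}$$

By (ii) and (4.4), $F_t(x)\le(1+\kappa\eta')\|Be\|$. Since $c_0<1$, it follows that $f\in\mathcal F(D,a,b)$ for small $\eta$.

*Step 2: points that reveal only one new column.* Call $x$ *$k$-blind* if $|\langle x,U_j\rangle|\le\eta\|x\|$ for all $j\ge k$, where $k\le n$. For such a point, the component along $U_n$ gives $\|e\|\ge r^n-\eta(1+\|e\|)$. Thus, for small $\eta$,

$$\|e\|\ge\frac{r^n-\eta}{1+\eta}\ge(1-\delta)\rho^n. \tag{4.5}$$

In particular, $1+\|x\|=O(\|Be\|)$.

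Each $N_t$ is $1$-Lipschitz. Apply (iii) to the vector obtained from $U^{\mathsf T}x$ by setting the coordinates $j\ge k$ to zero. This gives

$$|F_t(x)-F_n(x)|\le2\eta'\|x\|\qquad(t\ge k).$$

By (ii) and (4.4), also $F_n(x)\ge\|Be\|/D_0-\eta'$. Therefore

$$F_t(x)=(1+O(\eta))F_k(x)\quad(t\ge k),\qquad F_k(x)\ge(1-O(\eta))\|Be\|/D_0.$$

The inequalities defining the $c_t$ are strict. Hence, for small $\eta$,

$$f(x)=\max_{t\le k}c_tF_t(x)\quad\text{at every $k$-blind point }x. \tag{4.6}$$

*Step 3: the answers.* Fix the random seed. At the query $y_k$, solve (4.3) using only the constraints $j\le k$, and let $v_k$ be the maximizer of least norm. Use $\langle v_k,y_k\rangle$ and $v_k$ as the value and subgradient of $W$. From these, compute the value and a subgradient of the right side of (4.6), using the smallest maximizing index.

By (i), this simulated answer depends only on $U_0,\dots,U_k$. Hence $y_k$ depends only on $U_0,\dots,U_{k-1}$. Given the revealed columns, each later column is uniform on a unit sphere in a space of dimension at least $d-n$. By Chebyshev's inequality, outside an event of probability at most

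$$\frac{2(n+1)^2}{\eta^2(d-n)},$$

every $y_k$ is $k$-blind, and $|\langle v_k,U_j\rangle|\le\eta$ for all $j>k$.

When these conditions hold, $v_k$ also solves the full problem (4.3). By (4.6), all simulated answers are then true values and subgradients of $f$. Define the oracle to return the simulated answer while it is valid, and any valid answer afterwards. On the same event, (4.5) applied to $y_n$ gives (4.2).

Take $d$ so large that the exceptional probability is at most $\delta$. Averaging over the seed, we may fix a matrix $U$ for which (4.2) holds with probability at least $1-\delta$. ∎

Theorems 3.2 and 4.2 show that $\rho$ is the exact minimax linear rate in unrestricted dimension. By Lemma 2.4, for fixed $D>1$ and $\varepsilon\le1/(2\kappa)$, reducing the error by the factor $\varepsilon$ takes $\Theta(\kappa^\nu\log(1/\varepsilon))$ calls.

The same exponent governs problems with no error bound in the norm of $H_1$.

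**Corollary 4.3.** *Consider convex functions satisfying (1.5) with $a=0$, $b=G^2$ and $\|x_0-x^*\|\le R$, where $D,G,R$ are known.*

*(i) For every $\nu'>\nu(D)$ and $0<\varepsilon\le GR$, a point with $f\le\varepsilon$ can be found in $O((GR/\varepsilon)^{\nu'})$ calls. The constant depends only on $D$ and $\nu'$.*

*(ii) For $n\ge2$ and sufficiently large dimension, every $n$-call method has an instance on which $f(y_n)\ge GR/(18Dn^{1/\nu})$ with probability at least $1/2$.*

*Thus the optimal decay exponent is $\dfrac1\nu=\dfrac12+\dfrac1\pi\arcsin\dfrac1D$.*

*Proof.* (i) Choose $D'>D$ with $\nu(D')<\nu'$, and put

$$a'=\frac{s^2(D'^2-D^2)\varepsilon^2}{4R^2},\qquad \Delta(x)=(\|x-x_0\|-R)_+,$$

$$\tilde f=(f^2+a'\Delta^2)^{1/2},\qquad\tilde B^2=B^2+a'I.$$

For $e=x-x^*$ we have $\Delta\le\|e\|\le\Delta+2R$. Also $(\Delta+2R)^2\le D^2\Delta^2+4R^2/s^2$. Hence

$$\tilde f^2\le\|\tilde Be\|^2\le D^2\tilde f^2+(D'^2-D^2)\varepsilon^2.$$

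So $\tilde f\ge\|\tilde Be\|/D'$ wherever $\tilde f>\varepsilon$. Apply Algorithm 3.1 to $\tilde f$ with parameters $D',a',G^2+a'$, and stop when $\tilde f\le\varepsilon$. The axis ratio is $O(GR/\varepsilon)$. By (3.2), the algorithm stops within $O((GR/\varepsilon)^{\nu(D')}\log(2GR/\varepsilon))$ steps.

(ii) Apply Theorem 4.2 with $\delta=1/2$ and $\kappa=n^{1/\nu}$, rescaled so that $\|x^*\|=R$. Lemma 2.4 gives $\rho^n\ge(\frac{n-1}{n+1})^n\ge\frac19$. Finally, $f(y_n)\ge G\|y_n-x^*\|/(D\kappa)$. ∎

**Remark 4.4.** The point $x^*$ in (1.5) cannot simply be replaced by a general convex solution set. On $\mathbb R^d$ with $d\ge D^2-1$, take

$$f(x)=\frac1D\max_i(1-x_i)_+,\qquad\|Be\|^2=\bar e^{\,2}+\frac{\|e-\bar e\mathbf 1\|^2}{D^2-1},$$

where $\bar e$ is the mean of the coordinates of $e$. Since $\|B\mathbf 1\|=1$ and $\|e\|_\infty\le D\|Be\|$, the function $f$ lies between $1/D$ and $1$ times the $B$-distance to its zero set.

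The oracle can always return a multiple of a coordinate vector. A method that starts at $0$ and stays in the span of these answers needs $d=(D^2-1)\kappa^2$ calls to decrease $f$ at all.

## 5. SELF-ADAPTIVE CONVERGENCE THEOREM

We next remove the need to know $a$ and $b$, in the spirit of [4]. The inertial weights become binomial coefficients.

**Algorithm 5.1.** Fix $0<\alpha<\frac2\pi\arcsin(1/D)$, and put

$$\eta=\frac13\Big(\frac{(1-\alpha)\pi}2-\phi\Big)>0,\qquad\theta_1=\alpha,\qquad\theta_{k+1}=\frac{k-\alpha}{k+1}\theta_k.$$

Choose $\bar x$ with $f(\bar x)>0$, and set $L=2\|g\|$ for some $g\in\partial f(\bar x)$. A *stage* starts from $x_0=\bar x$ with $\tau=\sin^4\eta/(2L^2)$. At each $x_n$, do the following.

1. If $f(x_n)\le f(x_0)/2$, set $\bar x=x_n$ and begin a new stage. Stop if $f(\bar x)=0$.
2. Otherwise, if $\|g_n\|>L$, set $L=2\|g_n\|$ and begin a new stage from $\bar x$.
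3. Otherwise, compute $x_{n+1}$ by (2.1).

Here $1-\Theta(z)=(1-z)^\alpha$, so the weights are positive and sum to $1$.

**Theorem 5.2.** *Let $f\in\mathcal F(D,a,b)$ and $0<\varepsilon<1$. Algorithm 5.1 reduces $f$ by the factor $\varepsilon$ within*

$$K(D,\alpha)\,\kappa^{2/(1+\alpha)}\log_2\frac{2D\kappa}{\varepsilon}$$

*calls, where $K(D,\alpha)$ depends only on $D$ and $\alpha$. The points $\bar x$ converge strongly to $x^*$. The exponent $2/(1+\alpha)$ tends to $\nu(D)$ as $\alpha\uparrow\frac2\pi\arcsin(1/D)$.*

*Proof.* Every subgradient at a point other than $x^*$ has norm in $[\sqrt a/D,\sqrt b]$. Thus $L\le2\sqrt b$, and rule 2 is used at most $\log_2(D\kappa)$ times. It suffices to bound the length of a stage.

Suppose that a stage takes steps from $x_0,\dots,x_{n-1}$. Then $\|g_k\|\le L$ and $f(x_k)>f(x_0)/2$ for $k<n$. Define a positive operator $B_1$ by

$$B_1^{-2}=\cos^2\eta\,B^{-2}+\sin^2\eta\,L^{-2}I,$$

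and put $u_k=B_1(x_k-x^*)$. For $k<n$ we have $\|B_1^{-1}g_k\|\le1$ and

$$f(x_k)\ge\cos\phi\cos\eta\,\|u_k\|\ge\cos(\phi+\eta)\|u_k\|.$$

Lemma 2.2(ii), applied with $B_1$, gives

$$\|v_k\|\le s_1\|u_k\|,\qquad\|u_k\|\ge f(x_k)>\tfrac12\cos(\phi+\eta)\|u_0\|, \tag{5.1}$$

where $s_1=\sin(\phi+\eta)$. Moreover,

$$mI\preceq\tau B_1^2\preceq\tfrac12\sin^2\eta\,I,\qquad m=\frac{\sin^4\eta}{8\kappa^2}.$$

In Lemma 2.3 we now have $T=\tau B_1^2(\tau B_1^2+p(z)I)^{-1}$, where $p(z)=(1-z)^{1+\alpha}/z$. Put $s_2=\sin(\phi+2\eta)>s_1$. We claim that

$$|t+p(z)|\ge s_2t\qquad\big(0<t\le\tfrac12\sin^2\eta,\quad0<|z|\le1\big). \tag{5.2}$$

This is clear if $|p(z)|\ge2t$. Otherwise $|1-z|\le\sin\eta$, and hence $|\arg z|\le\eta$. Then $p(z)$ lies in the sector

$$|\arg p|\le\frac{(1+\alpha)\pi}2+\eta=\pi-(\phi+2\eta).$$

The distance from $-t$ to this sector is $s_2t$, which proves (5.2).

It follows that $T$ and $F=(I-T)/(1-z)$ are bounded analytic functions in the unit disc, with $\|T\|\le1/s_2$. Put $r=m^{1/(1+\alpha)}$. On the unit circle,

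$$\|F(z)\|\le\frac{\min\{2,\ |1-z|^{1+\alpha}/m\}}{s_2|1-z|}\le\frac2{s_2\max\{r,|1-z|\}}.$$

Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ for $|\omega|\le\pi$, the normalized $L^2$ norm of $Fu_0$ is at most $2\|u_0\|/(s_2\sqrt r)$.

Let $E=(\sum_{k<n}\|u_k\|^2)^{1/2}$. Use (2.2) with $\hat v$ truncated to its first $n$ terms. By (5.1),

$$E\le\frac{2\|u_0\|}{s_2\sqrt r}+\frac{s_1}{s_2}E.$$

Combining this with the lower bound in (5.1), we obtain

$$n\le\frac{16}{(s_2-s_1)^2\cos^2(\phi+\eta)}\Big(\frac{8\kappa^2}{\sin^4\eta}\Big)^{1/(1+\alpha)}.$$

This proves the complexity bound. Strong convergence follows from $\|\bar x-x^*\|\le Df(\bar x)/\sqrt a$. ∎

## 6. APPLICATION TO COMPRESSED SENSING

We verify (1.5) for two recovery problems in which the exact $\ell_1$ radius is known. In both, $D$ is independent of the conditioning of the matrix. These are upper bounds only, since a method that exploits the explicit formulas may do better.

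The first is the model used in [5], without noise.

**Proposition 6.1.** *Let $y=Ax^*$, where $0\ne A\in\mathbb R^{M\times N}$ satisfies $\|e\|_1\ge\gamma\sqrt N\|e\|$ on $\ker A$ for some $\gamma>0$. Suppose that $x^*$ has at most $\gamma^2N/16$ nonzero entries. Let $\sigma>0$ be at most the smallest nonzero singular value of $A$, and take*

$$c(x)=\frac{\sigma}{\sqrt N}\big(\|x\|_1-\|x^*\|_1\big),\qquad q(v)=\|v-y\|.$$

*Then (1.5) holds with $D^2=2+8/\gamma^2$ and $\kappa=\sqrt2\,\|A\|/\sigma$.*

*Proof.* Write $e=x-x^*=e'+e''$, where $e'\in\ker A$ and $e''\perp\ker A$. Then $\sigma\|e''\|\le\|Ae\|$. If $J$ is the support of $x^*$, we have

$$\|x^*+e'\|_1-\|x^*\|_1\ge\|e'\|_1-2\|e'_J\|_1\ge\tfrac12\gamma\sqrt N\|e'\|.$$

Since $c$ is $\sigma$-Lipschitz,

$$\tfrac12\gamma\sigma\|e'\|\le c(x)_++\|Ae\|\le\sqrt2f(x),\qquad c(x)_+^2\le\sigma^2\|e'\|^2+\|Ae\|^2.$$

The norm $\|Be\|^2=2\|Ae\|^2+\sigma^2\|e'\|^2$ therefore satisfies (1.5), with $a=\sigma^2$ and $b=2\|A\|^2$. ∎

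Suppose that $A=\Sigma W$, where $\Sigma$ is invertible and $W$ is standard Gaussian with $M\ge N/2$. By Kashin's theorem [24], with high probability $\gamma$ may be taken to be an absolute constant. We then obtain $O(\kappa^\nu\log(2\kappa/\varepsilon))$ iterations with an absolute exponent $\nu<2$. Each iteration uses a single half-space containing the $\ell_1$ ball.

The second problem is the error-correction form of compressed sensing [25].

**Proposition 6.2.** *Let $A=W\Sigma$, where $W\in\mathbb R^{M\times N}$ is standard Gaussian and $\Sigma$ is invertible. Let $y=Ax^*+\omega$, where $\omega$ is supported on a fixed set $J$ of $pM$ indices. Take $c\equiv-1$ and $q(v)=\|v-y\|_1-\|\omega\|_1$. Suppose that $\delta=13\sqrt{N/M}<1-2p$. Then, with probability at least $1-4e^{-N/2}$, condition (1.5) holds with*

$$D=\frac{1+\delta}{1-2p-\delta},\qquad\kappa=\|\Sigma\|\,\|\Sigma^{-1}\|.$$

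*Proof.* For a fixed set $I$ of rows, [26, Lemma 2.1] implies that, with probability at least $1-2e^{-N/2}$,

$$\sup_{\|v\|=1}\Big|\|W_Iv\|_1-\sqrt{2/\pi}\,|I|\Big|\le5\sqrt{MN}.$$

Apply this to $J$ and to its complement. For $e=x-x^*$, the triangle inequality gives

$$\|(Ae)_{J^c}\|_1-\|(Ae)_J\|_1\le q(Ax)\le\|Ae\|_1.$$

Hence $f(x)$ lies between $1-2p-\delta$ and $1+\delta$ times $\sqrt{2/\pi}\,M\|\Sigma e\|$. ∎

For example, suppose that five percent of the measurements are corrupted and $M/N$ is sufficiently large. Then the classical bound of order $\kappa^2$ iterations per digit improves to order $\kappa^{1.17}$.

## 7. CONCLUSIONS

For split feasibility problems satisfying (1.5), multi-step inertia lowers the exponent of the condition number from $2$ to $\pi/(\pi-\arccos(1/D))$. Algorithm 3.1 attains the exact optimal dimension-free linear rate among all methods that use only values and subgradients. Algorithm 5.1 approaches the optimal exponent without operator norms.

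Our bounds count oracle calls, and the schemes as stated store every step of the current run or stage. We have not determined whether the one-step term (1.3) can attain the same exponent, or how few stored vectors suffice.
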